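# The number of sums in intersection distributions: sharp lower bounds for subtraction-free formulas

Claude

*Autonomous unpublished manuscript*

## Abstract

Enrichment tests for objects shared by several samples rest on the distribution of the size of their intersection. For $N$ urns holding one ball in each category, Kalinka wrote this distribution with $N-2$ nested sums of non-negative terms. Here, I ask how many sums are necessary in a formula that is valid for all parameter values and is built from finite sums of non-negative hypergeometric terms. I show that the minimum is exactly $N-2$, although one sum is known to suffice when signs may alternate. For two urns, one of which contains duplicates, the minimum is two, one fewer than in Kalinka's formula. When a category may be duplicated in any subset of the $N$ urns, the minimum lies between $2^N-N-1$ and $2^N+O(2^{N/2})$. The lower bounds are unconditional. They also apply to formulas of this kind that are correct only to within a factor $e^{o(n)}$, where $n$ is the number of categories.

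## 1 Introduction

When several experiments each return a list of genes, the number of genes common to all the lists can be compared with an urn model. Each of $N$ urns holds balls from the same $n$ categories. We draw $a_k$ balls without replacement from urn $k$, independently across urns, and let $X$ count the categories seen in every sample.

With one ball per category and two urns, $X$ is hypergeometric. For $N$ urns, Kalinka [1] obtained a formula equivalent to

$$
\mathbb P(X=v)=\sum_{i_2,\dots,i_{N-1}}\ \prod_{k=2}^{N}\frac{\binom{i_{k-1}}{i_k}\binom{n-i_{k-1}}{a_k-i_k}}{\binom n{a_k}},\qquad i_1=a_1,\quad i_N=v. \tag{1}
$$

The index $i_k$ is the size of the intersection of the first $k$ samples. Kalinka reached these $N-2$ sums by simplifying a count with $2^{N-1}-N$ indices. He also gave a triple sum for two urns when one contains duplicates, found no closed form for it, and proposed further work on variable numbers of balls per category.

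The singleton distribution has since been studied for computation and for its moments [2, 3]. It is the complement of the older committee problem [4, 5], and inclusion–exclusion gives the single sum

$$
\mathbb P(X=v)=\sum_{i=v}^{n}(-1)^{i-v}\binom iv\binom ni\prod_{k=1}^N\frac{\binom{a_k}i}{\binom ni} \tag{2}
$$

(see [6, Theorem 10]). The terms of Equation 2 can be far larger than their total, whereas those of Equation 1 are themselves probabilities. We might therefore hope for a formula that is both short and free of cancellation.

There are established methods for proving that a sum has no closed form [7], including the general ${}_3F_2(1)$ series [8]. The sequences expressible with an unrestricted number of binomial sums have also been characterized, with signs [9] and without them [10]. These results do not say whether a positive multiple sum can be shortened, and I know of no published lower bound greater than one for the distributions above.

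Below, I first derive a constraint that every positive formula must satisfy. I use it to show that Equation 1 cannot be shortened, and then turn to duplicates. Two ideas are borrowed. The stationarity equations of a hypergeometric term are classical (see [11, 12]), and the last step in the singleton case is the signature argument behind the Graham–Pollak theorem [13].

## 2 Positive formulas

### 2.1 Definition

Write $w=(\alpha,x)$, where $\alpha\in\mathbb Z^r$ lists the parameters and $x\in\mathbb Z^d$ the summation indices. A *positive $d$-fold sum* is

$$
\sum_{x:\,(\alpha,x)\in\Pi}T(\alpha,x),\qquad T(w)=A\,R(w)\,e^{\kappa(w)}\prod_j\big((\ell_j(w)+c_j)!\big)^{\varepsilon_j},
$$

subject to the following conditions:

1. $\Pi$ is a rational polyhedron whose fibre over each $\alpha$ is bounded.
2. $A>0$ is a constant, $R$ is a ratio of integer polynomials, and $\kappa$ is a real linear form.
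3. The $\ell_j$ are finitely many integer linear forms, and $c_j,\varepsilon_j$ are integers of either sign.
4. At every lattice point of $\Pi$, the factorials have non-negative arguments and $R$ is defined and non-negative.

A *positive formula with $d$ sums* adds together finitely many such expressions, each at most $d$-fold. This is a multi-parameter enlargement of the positive multisums of [10]. It allows products and quotients of any number of binomial coefficients, and case distinctions by linear inequalities.

Let $\sigma(P)$ be the least number of sums in a positive formula for the function $P$. The number of urns is always fixed, and the formula may depend on it in any way. Multiplying $P$ by a ratio of factorials defined on the parameter range does not change $\sigma$. Specializing a parameter cannot increase it.

I use the following standard facts.

* **Real case [14].** A semialgebraic surjection has a semialgebraic section. The domain of a semialgebraic map splits into finitely many connected semialgebraic manifolds on which the map is analytic. An analytic semialgebraic function on a connected open set is algebraic, and its derivatives are semialgebraic. A semialgebraic function of one variable has a finite or infinite limit at $+\infty$.
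* **Complex case [15, 16].** Projections of constructible sets are constructible. A constructible set has the same Euclidean and Zariski closures, and is unbounded if it is infinite. Imposing one polynomial equation lowers local dimension by at most one. The tangent cone of an irreducible variety at any point has the dimension of the variety.

### 2.2 Approximation for large parameters

Every count considered here has the form

$$
K(\alpha)=[t_1^{a_1}\cdots t_s^{a_s}]\prod_{i=1}^mF_i(t)^{n_i},\qquad \alpha=(n_1,\dots,n_m,a_1,\dots,a_s),\quad r=m+s,
$$

where the polynomials $F_i$ have non-negative coefficients. To each monomial of $F_i$, attach the vector in $\mathbb Z^r$ made of the $i$th unit vector followed by the exponents of the monomial. Assume that these vectors generate the group $\mathbb Z^r$, and let $\Omega$ be the interior of the cone they span.

For $\alpha\in\Omega$, the function $\sum n_i\log F_i(t)-\sum a_k\log t_k$, viewed in the variables $\log t_k$, has positive definite Hessian and tends to infinity. Call its minimum $\Phi(\alpha)$. The minimizer $t(\alpha)$ is the unique positive solution of

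$$
a_k=\sum_i n_i\,t_k\,\partial_k\log F_i(t). \tag{3}
$$

Thus $\alpha\mapsto(n_1,\dots,n_m,t(\alpha))$ is an analytic semialgebraic diffeomorphism from $\Omega$ onto the positive orthant, and

$$
d\Phi=\sum_{i=1}^r\log y_i\,d\alpha_i,\qquad y=\big(F_1(t),\dots,F_m(t),t_1^{-1},\dots,t_s^{-1}\big).
$$

For lattice points $\alpha_\lambda$ with $\alpha_\lambda/\lambda\to\alpha\in\Omega$ as $\lambda\to\infty$, we have

$$
\log K(\alpha_\lambda)=\lambda\Phi(\alpha)+o(\lambda). \tag{4}
$$

The upper bound follows from $K\le t^{-a}\prod F_i(t)^{n_i}$ at $t=t(\alpha)$. For the lower bound, keep one term of the multinomial expansion, in which each monomial $M$ of $F_i$ (with its coefficient) is used $\lambda n_iM(t)/F_i(t)+o(\lambda)$ times. Such a term exists because the attached vectors generate $\mathbb Z^r$, and Stirling's formula gives its size.

**Lemma 1.** *Suppose that a positive formula with $d$ sums satisfies Equation 4. Then, apart from a semialgebraic set of dimension less than $r$, $\Omega$ is a finite union of connected open semialgebraic cones $U$ with the following property. There are rational linear forms $\ell_j$ and a real linear form $\kappa$ on $\mathbb R^r\times\mathbb R^d$, integers $\varepsilon_j$, and an analytic semialgebraic map $x:U\to\mathbb R^d$, such that $L_j(\alpha):=\ell_j(\alpha,x(\alpha))>0$ and*

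$$
\sum_j\varepsilon_j\,\log L_j(\alpha)\;\ell_j+\kappa=d\Phi_\alpha . \tag{5}
$$

*The map $x$ is homogeneous of degree one, and $|x(\alpha)|/|\alpha|$ is bounded.*

Equation 5 is an equality of linear forms on $\mathbb R^r\times\mathbb R^d$. Its right side involves only the first $r$ coordinates.

*Proof.* Consider one of the constituent sums, and suppose it is not identically zero. Let $C$ be the recession cone of $\Pi$. On $C$ we have $\ell_j\ge0$ and, because the fibres are bounded, $|x|=O(|\alpha|)$. Put

$$
\Lambda=\sum_j\varepsilon_j\ell_j,\qquad f=\kappa+\sum_j\varepsilon_j(\ell_j\log\ell_j-\ell_j).
$$

If $T(w_\lambda)>0$ and $w_\lambda/\lambda\to w$, Stirling's formula gives

$$
\log T(w_\lambda)=\Lambda(w_\lambda)\log\lambda+\lambda f(w)+o(\lambda). \tag{6}
$$

Here $R$ contributes only $O(\log\lambda)$, since its numerator and denominator are non-zero integers of polynomial size.

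Fix $w_0$ with $T(w_0)>0$, and let $w=(\alpha,x)\in C$ be rational with $\alpha\in\Omega$. The lattice points $w_0+\lambda w$ give positive terms for all large admissible $\lambda$, because $R$ does not vanish identically on this line. No term exceeds the value of the formula. Equations 4 and 6 therefore imply

$$
\Lambda(w)\le0,\qquad\text{and}\qquad f(w)\le\Phi(\alpha)\ \text{ if }\ w\in C_0:=C\cap\{\Lambda=0\}.
$$

Both cones are rational, so these inequalities extend to real points over $\Omega$.

Conversely, fix $\alpha\in\Omega$ and let $T(w_\lambda)$ be the largest term at the parameter $\lfloor\lambda\alpha\rfloor$. There are $O(\lambda^d)$ terms, so $\log T(w_\lambda)=\lambda\Phi(\alpha)+o(\lambda)$. Along a subsequence these terms belong to one constituent sum, and $w_\lambda/\lambda$ converges to a point $w\in C$ over $\alpha$. Equation 6 forces $\Lambda(w)=0$. Moreover, $w_\lambda$ is within a bounded distance of a point of $C$ over $\Omega$, so $\Lambda(w_\lambda)\le O(1)$. Equation 6 now gives $f(w)\ge\Phi(\alpha)$, and hence equality.

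Let $G$ be the face of $C_0$ that has $w$ in its relative interior, and let $E$ be its linear span. Discard the $\ell_j$ that vanish on $E$. The others are positive at $w$. Since $f-\Phi$ has a local maximum at $w$ within $E$,

$$
\sum_j\varepsilon_j\log\ell_j(w)\;\ell_j+\kappa=d\Phi_\alpha\quad\text{on }E.
$$

Evaluating on a basis of integer vectors of $E$ and exponentiating shows that this is a semialgebraic condition on $w$. It is invariant under scaling because $\Lambda=0$ on $E$.

We have shown that some constituent sum, face and point satisfy this condition over every $\alpha\in\Omega$. Choose them semialgebraically for $|\alpha|=1$, and extend by homogeneity. Let the cones $U$ be the open pieces on which the sum and face are constant and the point is analytic. On such a piece $E$ projects onto $\mathbb R^r$, so $\alpha$ and at most $d$ of the indices form rational coordinates on $E$. Padding with zero coordinates gives the statement. ∎

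All the lower bounds below use a formula only through Lemma 1. They therefore also hold for positive formulas that match the probability to within a factor $e^{o(n)}$, uniformly in the other parameters.

### 2.3 A rationality constraint

Differentiate Equation 5 in a direction $\xi$, writing $\mu=D_\xi x$ and $\Gamma=D_\xi\,d\Phi$. This gives

$$
\sum_j\varepsilon_j\,\frac{\ell_j(\xi,\mu)}{\ell_j(\alpha,x)}\;\ell_j=\Gamma. \tag{7}
$$

Call any *complex* tuple $(\alpha,x,\xi,\mu,\Gamma)$ a *solution* if $\Gamma$ is a linear form on $\mathbb C^r$, no denominator vanishes, and Equation 7 holds.

**Lemma 2.** *There is a finite family $\mathcal W$ of spaces of linear forms on $\mathbb C^r$, each spanned by rational forms, with the following property. If a sequence of solutions has $\alpha\to\alpha^*$, $\Gamma\to\Gamma^*$ and $(\xi,\mu)\to0$, then some $W\in\mathcal W$ contains $\Gamma^*$ and vanishes at $\alpha^*$.*

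No assumption is made on the behaviour of $x$ along the sequence.

*Proof.* For each set $J$ of subscripts, let $W_J$ consist of the forms in the complex span of $\{\ell_j:j\in J\}$ that do not involve $x$. These spaces make up $\mathcal W$.

Pass to a subsequence on which each $\ell_j(\alpha,x)$ either tends to zero or stays bounded away from zero. Let $J$ be the set of subscripts of the first kind. The terms of Equation 7 with $j\notin J$ tend to zero, so $\Gamma^*\in W_J$. Each member of $W_J$ is a fixed combination of forms whose values tend to zero, so it vanishes at $\alpha^*$. ∎

## 3 Symmetrical, singleton case

**Theorem 1.** *For $N\ge2$ urns with one ball per category, the least number of sums in a positive formula for $\mathbb P(X=v)$, as a function of $(n,a_1,\dots,a_N,v)$, is $N-2$. The same is true of $\mathbb P(X=0)$.*

Equation 1 gives the upper bound, so it suffices to prove the lower bound for $v=0$. Put $b_k=n-a_k$. The intersection is empty when the sets of undrawn categories cover all $n$ categories. Hence

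$$
\mathbb P(X=0)=\frac{K(n,b)}{\prod_k\binom n{b_k}},\qquad K(n,b)=[t^b]\,F^n,\qquad F=\prod_k(1+t_k)-1.
$$

The monomials $t_1,\dots,t_N$ and $t_1t_2$ verify the lattice assumption of Section 2.2.

To see where the bound comes from, take $n=\sum b_k-1$. Then

$$
K=\frac{n!}{\prod b_k!}\sum_{k<l}b_kb_l,
$$

and Equation 1 splits this quadratic form into the $N-1$ products $b_l(b_1+\dots+b_{l-1})$. Its signature forbids fewer products of real linear forms [13]. That alone does not bound the number of indices, since a single sum can have arbitrarily many terms. The proof connects the signature to $d$ by counting dimensions.

### 3.1 A change of parameters

Suppose that $K$ has a positive formula with $d$ sums. Set $u=n(1+F)/F$, evaluated at the minimizer. Equation 3 becomes

$$
t_k=\frac{b_k}{u-b_k},\qquad n=u\Big(1-\prod_k(1-b_k/u)\Big),\qquad F=\frac n{u-n}.
$$

Thus $(u,b)$, with $0<b_k<u$, are coordinates on $\Omega$, and

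$$
d\Phi=\log\frac n{u-n}\,dn-\sum_k\log\frac{b_k}{u-b_k}\,db_k .
$$

Differentiate with respect to $u$ at fixed $b$. With $\nu=\partial n/\partial u$, the direction is $\xi=(\nu,0,\dots,0)$, and $\mu=\partial x/\partial u$. The derivative of $d\Phi$ is $(\nu/n)\,dn+\Gamma$, where

$$
\Gamma=\sum_k\frac{db_k}{u-b_k}-\frac{1-\nu}{u-n}\,dn. \tag{8}
$$

Add the form $n$ to the list of $\ell_j$, with $\varepsilon=-1$. This absorbs the term $(\nu/n)\,dn$, so Equation 7 holds with $\Gamma$ given by Equation 8. I apply Lemma 2 to this enlarged list.

The exceptional set in Lemma 1 has dimension at most $N$. We can therefore choose $b^0$ such that $(u,b^0)$ lies in one cone $U$ for all large $u$. As $u\to\infty$ we have $n\to\sum b^0_k$. The parameters stay bounded, and so $x$ stays bounded. Its derivative is semialgebraic and hence has a limit, which must be zero. Since $\mu$ is homogeneous of degree zero,

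$$
\mu(1,b^0/u)=\mu(u,b^0)\longrightarrow0. \tag{9}
$$

This step separates positive from alternating sums. The inclusion–exclusion formula $K=\sum_x(-1)^{n-x}\binom nx\prod_k\binom x{b_k}$ has its stationary point at $x=u$, which is unbounded.

### 3.2 Counting dimensions

From now on set $u=1$. Then $n(b)=1-\prod(1-b_k)$ and $\nu(b)$ are polynomials, and both vanish at $b=0$. Write $\alpha(b)=(n(b),b)$.

Let $S\subset\mathbb C^N\times\mathbb C^d$ be the set of pairs $(b,\mu)$, with every $b_k\ne1$, for which some $x$ makes $(\alpha(b),x,\xi(b),\mu,\Gamma(b))$ a solution. This set is constructible. It contains the graph of the analytic map $b\mapsto\mu(1,b)$ over the slice $u=1$ of $U$, which is connected and open in $\mathbb R^N$.

The Zariski closure $Y$ of this graph is therefore irreducible, has dimension at least $N$, and consists of limits of points of $S$. By Equation 9 it contains the origin. Let $B$ be an irreducible component through the origin of

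$$
Y\cap\{\mu=0,\ \nu(b)=0\},
$$

regarded as a subvariety of $\mathbb C^N$. We have imposed $d+1$ equations, so

$$
\dim B\ge N-d-1. \tag{10}
$$

Every $b\in B$ with all $b_k\ne1$ is approached by solutions with $(\xi,\mu)\to0$. By Lemma 2, some $W\in\mathcal W$ contains $\Gamma(b)$ and vanishes at $\alpha(b)$. These are finitely many Zariski-closed conditions on an irreducible set, so a single $W$ serves for all such $b$, including $b=0$.

Let $\beta=\lim\lambda_ib^{(i)}$ belong to the tangent cone of $B$ at the origin, where $b^{(i)}\in B$ tends to $0$ and $\lambda_i\in\mathbb C$. Because $\nu=0$ on $B$, Equation 8 gives

$$
\lambda_i\,\alpha(b^{(i)})\to\alpha':=\Big(\sum_k\beta_k,\ \beta\Big),\qquad
\lambda_i\big(\Gamma(b^{(i)})-\Gamma(0)\big)\to\sum_k\beta_k\,db_k-\Big(\sum_k\beta_k\Big)dn .
$$

The second limit is $\langle\alpha',\cdot\rangle$ for the symmetric bilinear form with $\langle\alpha,\alpha\rangle=\sum b_k^2-n^2$. Hence $\alpha'$ belongs to

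$$
V=\{\alpha:\ W\text{ vanishes at }\alpha\ \text{ and }\ \langle\alpha,\cdot\rangle\in W\}.
$$

The space $V$ is defined by rational equations, and the bilinear form vanishes identically on it. If $\dim V\ge2$, then $V$ would contain a non-zero real vector with $n=0$ and $\sum b_k^2=0$, which is impossible. So $\dim V\le1$.

The map $\beta\mapsto\alpha'$ embeds the tangent cone in $V$, and therefore $\dim B\le1$. Equation 10 gives $d\ge N-2$, proving Theorem 1. ∎

## 4 Asymmetrical cases

### 4.1 Duplicates in one of two urns

Now let $q$ categories have two balls in the second urn, and draw $a$ and $b$ balls from the two urns. The formula in [1, Section 4.1] has three sums.

**Theorem 2.** *In this model, the least number of sums in a positive formula for $\mathbb P(X=v)$, as a function of $(n,q,a,b,v)$, is two.*

*Upper bound.* A sample from the second urn that shows $c$ categories contains $b-c$ complete pairs. Sort these samples by the number $i$ of duplicated categories drawn exactly once. Their number is

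$$
D(c)=\binom q{b-c}\sum_i2^i\binom{q-b+c}{i}\binom{n-q}{2c-b-i}. \tag{11}
$$

Given $c$, the intersection is hypergeometric, so

$$
\mathbb P(X=v)=\frac{\sum_c\binom cv\binom{n-c}{a-v}D(c)}{\binom na\binom{n+q}b}.
$$

*Lower bound.* The numerator is $[u^at^bz^v]F_1^{n-q}F_2^q$, where

$$
F_1=1+t+u(1+zt),\qquad F_2=(1+t)^2+u\big(1+zt(2+t)\big).
$$

The monomials $1,u,t,uzt$ verify the lattice assumption. Put $p_1=(n-q)/F_1$ and $p_2=q/F_2$. Then $(p_1,p_2,u,t,z)$ are coordinates on $\Omega$, and by Equation 3 the parameters are polynomials in them:

$$
\begin{aligned}
q&=p_2F_2, & n-a&=p_1(1+t)+p_2(1+t)^2,\\
a&=u\big(p_1(1+zt)+p_2(1+zt(2+t))\big), & b&=t(1+uz)\big(p_1+2(1+t)p_2\big),\\
v&=uzt\big(p_1+(2+t)p_2\big).
\end{aligned}
$$

Consider the irreducible complex hypersurfaces $E_1=\{z=0\}$ and $E_2=\{p_1+(2+t)p_2=0\}$. I claim that each has dense image in the hyperplane $v=0$, and that on neither is a non-zero power of $t$ a rational function of $(n,q,a,b)$.

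On $E_1$, put $h=up_2$. Then $up_1=a-h$, $p_1(1+t)=n-q-a+h$ and $p_2(1+t)^2=q-h$. Elimination gives

$$
t=\frac{aq-nh}{h(n-q-a+h)},\qquad (aq-nh)(n+q-a-h)=b(a-h)(q-h).
$$

For generic $(n,q,a,b)$, each root $h$ of this quadratic determines a point of $E_1$ by these formulas. As $b\to0$, the two values of $t$ tend to $0$ and $-(n+q)/(2(n+q-a))$.

On $E_2$, the equations become

$$
u=\frac a{n-a},\qquad p_2=-\frac{n-a}{1+t},\qquad b=p_2t^2(1+uz),\qquad (q-b)t^2+(n+q-3b)t-2b=0.
$$

Again each root determines a point. As $b\to0$, the roots tend to $0$ and $-(n+q)/q$.

In both cases, generic parameters with small $b$ have two preimages with different values of $|t|$. This proves the claim.

Suppose now that one sum suffices, and apply Lemma 1 with $d=1$ on any cone $U$. The function $x$ is algebraic over $\mathbb K=\mathbb C(p_1,p_2,u,t,z)$. Evaluate Equation 5 on a rational vector $(\xi,\eta)$, scaled to make all exponents integers, and exponentiate. In the field $\mathbb K(x)$ we obtain

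$$
\prod_i y_i^{\xi_i}=\text{const}\cdot\prod_jL_j^{\varepsilon_j\ell_j(\xi,\eta)}. \tag{12}
$$

Extend the orders of vanishing along $E_1$ and $E_2$ to valuations of $\mathbb K(x)$. Under both, $v$ has order one and $t$ has order zero. By the claim, a linear form in the parameters has order zero unless it is a multiple of $v$. Thus each $L_j$ that does not involve $x$ has the same order under both valuations.

Take $\xi$ in the $v$ direction and $\eta=0$. The left side of Equation 12 is then a non-zero power of $z$, whose two orders differ. Consequently, under one of the two valuations, some $L_j$ involving $x$ has non-zero order. Fix that valuation. Now take $\xi$ in the $b$ direction, so that the left side is a non-zero power of $t$. There are two cases.

1. *The order of $x$ is negative.* Take $\eta=0$. Forms that are multiples of $v$ receive exponent zero. Each $L_j$ involving $x$ is $x$ times a unit with constant residue. The exponents of these forms add to zero, because $t$ has order zero.
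2. *The order of $x$ is non-negative.* Then $x-g(\alpha)$ has positive order for some rational linear form $g$. Take $\eta=g(\xi)$. If $\ell_j(\alpha,g(\alpha))$ is a multiple of $v$, possibly zero, then $L_j$ receives exponent zero. Otherwise $L_j$ is a unit with residue $\ell_j(\alpha,g(\alpha))$.

In either case, taking residues in Equation 12 expresses a non-zero power of $t$ as a rational function of $(n,q,a,b)$ on $E_1$ or $E_2$. This contradicts the claim. ∎

### 4.2 Duplicates in any of $N$ urns

Next, allow one or two balls per category in every urn. For $\tau\subseteq\{1,\dots,N\}$, let $n_\tau$ count the categories that are duplicated in exactly the urns of $\tau$.

**Theorem 3.** *For $N\ge2$, the least number $\sigma_N$ of sums in a positive formula for $\mathbb P(X=v)$, as a function of all the $n_\tau$, the $a_k$ and $v$, satisfies*

$$
2^N-N-1\le\sigma_N\le2^N+O(2^{N/2}).
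$$

The lower bound comes from a general statement about the counts of Section 2.2.

**Lemma 3.** *If no non-trivial product of integer powers of $F_1,\dots,F_m,t_1,\dots,t_s$ is constant, then $\sigma(K)\ge m-s$.*

*Proof.* Suppose there is a positive formula with $d<m-s=r-2s$ sums, and fix a cone $U$ from Lemma 1. For $(\alpha,\xi)\in U\times\mathbb R^r$, write $\dot t=D_\xi t(\alpha)$. The coefficients $\gamma_i=D_\xi\log y_i$ of $\Gamma$ depend only on $(t,\dot t)$, and the map $(\alpha,\xi)\mapsto(t,\dot t)$ is a submersion.

By hypothesis, no non-trivial integer combination of the $\gamma_i$ vanishes identically as a function of $(t,\dot t)$. Hence the $\gamma_i$ are linearly independent over $\mathbb Q$ for almost every $(\alpha,\xi)$. Choose such a pair at which the analytic map

$$
(\alpha,\xi)\longmapsto(\xi,\mu,t,\dot t)
$$

has locally constant rank. This rank is at most $r+d+2s<2r$, so the fibre contains a curve. Thus, with $\xi$, $\mu$ and $\Gamma$ fixed, infinitely many $\alpha$ extend to solutions of Equation 7.

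The set of all such complex $\alpha$ is constructible and therefore unbounded. Take solutions with $|\alpha|\to\infty$, and divide $(\alpha,x,\xi,\mu)$ by $|\alpha|$. They remain solutions with the same $\Gamma$. Along a subsequence, $\alpha\to\alpha^*\ne0$ and $(\xi,\mu)\to0$.

By Lemma 2, $\Gamma$ lies in a rational space of forms that vanishes at $\alpha^*$. This space is proper, so it also vanishes at a non-zero rational vector. That is a rational relation among the $\gamma_i$, a contradiction. ∎

*Proof of Theorem 3.* For a given $\tau$, let $g_k=(1+t_k)^2$ if $k\in\tau$, and $g_k=1+t_k$ otherwise. The number of ways of drawing an intersection of size $v$ is

$$
[t^az^v]\prod_\tau F_\tau^{n_\tau},\qquad F_\tau=\prod_kg_k+(z-1)\prod_k(g_k-1).
$$

It differs from the probability by a product of binomial coefficients. Each $F_\tau$ has non-negative coefficients and contains the monomials $1$, $t_k$ and $zt_1\cdots t_N$, so the lattice assumption holds.

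As a polynomial in $z$ over $\mathbb C(t)$, $F_\tau$ has the single root $1-\prod_kg_k/(g_k-1)$, which is non-zero. These roots are distinct, since the order of vanishing of the product at $t_k=-1$ shows whether $k\in\tau$. In a constant product of powers, the exponents of $z$ and of every $F_\tau$ must therefore vanish, and then so must those of the $t_k$. Lemma 3, with $m=2^N$ and $s=N+1$, gives the lower bound.

For the upper bound, let $F^I_\tau$ be the same polynomial formed from the urns in a set $I$ only. It depends only on $\tau\cap I$. For disjoint non-empty $I$ and $J$,

$$
F_\tau^{I\cup J}=F^I_\tau\big|_{z=0}\,\prod_{k\in J}g_k\;+\;F^J_\tau\,\prod_{k\in I}(g_k-1).
$$

Split the urns into two nearly equal groups, and expand each of the $2^N$ powers $F_\tau^{n_\tau}$ by the binomial theorem. Collect equal factors and repeat within each group, using the same identity at $z=0$ where required. For a single urn, expand the two powers of the form $1+z(g_k-1)$. The number $\varphi(N)$ of indices introduced satisfies

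$$
\varphi(1)\le2,\qquad\varphi(N)\le2^N+\varphi(\lfloor N/2\rfloor)+\varphi(\lceil N/2\rceil),
$$

so $\varphi(N)\le2^N+O(2^{N/2})$.

Each term is now a product of binomial coefficients and powers of $z$, $t_k$, $1+t_k$ and $2+t_k$, with exponents linear in the parameters and indices. Expanding the powers of $2+t_k$ takes $N$ more indices. Extracting the coefficient of $t^az^v$ then introduces only binomial coefficients and linear constraints. ∎

## 5 Related distributions: a single urn

Kalinka also considered the number $c$ of distinct categories among $b$ balls drawn from one urn with $q$ duplicates. He gave a single sum in general and a closed form for $q=n$ [1, Section 6].

For general $q$, a positive formula cannot dispense with the sum. At $c=b$, the count in Equation 11 is

$$
D(b)=[t^b](1+t)^{n-q}(1+2t)^q .
$$

Lemma 3 applies with $m=2$ and $s=1$, so the minimum is exactly one.

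## Summary

For formulas built from finite sums of non-negative hypergeometric terms and valid for all parameter values, the least number of sums is:

1. $N-2$ for $N$ singleton urns, so Kalinka's formula is optimal.
2. Two for two urns with duplicates in one of them.
3. $(1+o(1))2^N$ for $N$ urns with arbitrary patterns of duplication.
4. One for the number of distinct categories drawn from a single urn with duplicates.

Together with Equation 2, the first result shows that allowing subtraction can replace arbitrarily many sums by one. The third shows that an extension of Equation 1 to all patterns of duplication must use exponentially many sums if its terms are to remain non-negative.

These bounds concern formulas and are not bounds on running time. I have not determined how many sums the duplicate cases require when signs may alternate.

## References

1. A. T. Kalinka. The probability of drawing intersections: extending the hypergeometric distribution. arXiv:1305.0717 (2013).
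2. M. Wang, Y. Zhao and B. Zhang. Efficient test and visualization of multi-set intersections. *Sci. Rep.* 5, 16923 (2015).
3. X. Mao and X. Xue. General hypergeometric distribution: a basic statistical distribution for the number of overlapped elements in multiple subsets drawn from a finite population. arXiv:1808.06924 (2018).
4. N. Mantel and B. S. Pasternack. A class of occupancy problems. *Amer. Statist.* 22 (1968).
5. D. A. Sprott. A note on a class of occupancy problems. *Amer. Statist.* 23 (1969).
6. J. Burns. On occupancy moments and Bloom filter efficiency. arXiv:1908.04810 (2019).
7. M. Petkovšek, H. S. Wilf and D. Zeilberger. *A = B*. A K Peters (1996).
8. J. Wimp. Irreducible recurrences and representation theorems for ${}_3F_2(1)$. *Comput. Math. Appl.* 9 (1983).
9. A. Bostan, P. Lairez and B. Salvy. Multiple binomial sums. arXiv:1510.07487 (2015).
10. S. Garrabrant and I. Pak. Counting with irrational tiles. arXiv:1407.8222 (2014).
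11. M. M. Kapranov. A characterization of A-discriminantal hypersurfaces in terms of the logarithmic Gauss map. *Math. Ann.* 290 (1991).
12. S. Garoufalidis. An ansatz for the asymptotics of hypergeometric multisums. *Adv. Appl. Math.* 41 (2008).
13. R. L. Graham and H. O. Pollak. On the addressing problem for loop switching. *Bell Syst. Tech. J.* 50 (1971).
14. J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer (1998).
15. D. Mumford. *Algebraic Geometry I: Complex Projective Varieties*. Springer (1976).
16. H. Whitney. *Complex Analytic Varieties*. Addison-Wesley (1972).
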